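# Hybrid Learning for Convex Two-Stage Stochastic Programs: Almost-Sure Convergence and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies algorithms that combine separable piecewise linear approximations with sampled subgradients. The first-stage set is compact and convex, and scenarios are independent and identically distributed. We propose an implicit iteration that uses one scenario and no projection step. When scenario costs are closed and convex and the optimal and wait-and-see values are finite, the resulting algorithm converges almost surely to the optimal set. It needs neither relatively complete recourse nor a bound on subgradients. After $k$ iterations, its decision is within root mean square distance $O(\sqrt{\ln\ln k/k})$ of a scenario-dependent decision whose expected cost is at most the optimal value.

For bounded subgradients, we obtain sharp almost-sure rates. One variant has optimality gap $o(k^{-1/2})$, and no algorithm guarantees any prescribed faster rate. A second variant converges to a single optimal solution with gap $O(M_k\sqrt{\ln\ln k/k})$, for any prescribed $M_k\to\infty$. No algorithm with convergent iterates guarantees this for $M_k\to0$.

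Keywords: stochastic programming, piecewise linear approximation, almost-sure convergence, law of the iterated logarithm.

## 1. Introduction

A carrier positions containers before demand is known and routes them afterwards. Its first decision depends on the expected cost of the second, which is seldom available in closed form. Hybrid learning methods replace that cost by a simple function and correct the function as scenarios are observed. Separable piecewise linear functions are attractive here because they preserve linear and network structure.

### *1.1. Motivation*

Zhou et al. (2020) proposed ProSHLA, which combines linear corrections of a piecewise linear function with projected subgradient steps. Their Theorem 1 asserts almost-sure convergence to an optimal solution. It assumes a compact convex first-stage set, finite expected recourse, bounded subgradients, and an approximation whose slopes increase at a fixed granularity. These assumptions exclude infeasible recourse and heavy-tailed prices, and the theorem gives no rate.

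The iteration itself also needs to change. Take $X=[0,2]$ and the cost $|x-1/2|$. Let the initial function interpolate $x^2$ at the integers, use right derivatives as slopes, and let the solver return integer minimizers. Distinct integers have distinct slopes, so the test in Step 5 of ProSHLA always succeeds and the projection step is never reached. Every iterate is an integer, and the theorem fails as printed. None of our proofs relies on it.

### *1.2. Related literature*

We consider

$$
f^*=\min_x f(x),\qquad f(x)=E\,F(x,\omega),\qquad F(x,\omega)=c_0^Tx+Q(x,\omega), \tag{1}
$$

where $Q$ is the optimal second-stage cost. We set $F=+\infty$ if $x\notin X$ or the second stage is infeasible. The optimal set is $X^*$. Earlier work falls into four groups.

The first group uses auxiliary functions. SHAPE (Cheung and Powell, 2000) requires strong convexity, and ProSHLA is its piecewise linear successor.

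The second group uses sample averages. These are consistent under assumptions like those of our Theorem 1 (Artstein and Wets, 1995), but they retain all scenarios. Chen and Luedtke (2022) give dimension-dependent feasibility bounds without relatively complete recourse.

The third group contains stochastic proximal methods (Bertsekas, 2011). Bianchi (2016) proves convergence of averages without a rate, assuming square-integrable subgradients at solutions and, for varying domains, linear regularity. Fercoq et al. (2019) obtain $O(\ln k/\sqrt k)$ in expectation for smooth objectives with random linear constraints, provided that a square-integrable multiplier exists. These are the closest results to Theorem 1.

The fourth group concerns rates for Lipschitz costs. Restarting the method of Nemirovski et al. (2009) and applying Azuma's inequality gives an almost-sure gap $O(\sqrt{\ln\ln k/k})$. Ou et al. (2026) study almost-sure rates for the last subgradient iterate. The functional central limit theorem used by Shapiro (1991) gives sample averages a gap $o(k^{-1/2})$ in probability, and a similar rate appears in classification (Hanneke and Xu, 2025). We know of no earlier almost-sure $o(k^{-1/2})$ guarantee for general convex problems with bounded subgradients. The exponent $1-1/p$ for subgradients with $p$ moments is known, even for unknown $p$ (see Aggarwal, 2026).

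Several of our tools are borrowed. Relaxed nonanticipativity goes back to Rockafellar and Wets (1991), and our update follows the relative-error proximal scheme of Solodov and Svaiter (1999). The stepsize search combines the certificate idea of Carmon and Hinder (2022) with noisy bisection (Burnashev and Zigangirov, 1974). Phased stepsizes come from Feldman et al. (2020), and Asi et al. (2021) used them to adapt to growth. Lemma 5 uses the exponential weighting of Liu et al. (2023). The lower bounds adapt ideas of Farrell (1964) and Dembo and Peres (1994).

### *1.3. Contributions*

1. For closed convex costs on a compact convex set, with finite optimal and wait-and-see values, we prove almost-sure convergence to $X^*$. We also bound the distance to a policy of optimal cost, with an absolute constant (Theorem 1).
2. If the costs have a Lipschitz constant with a moment of known order $p>1$, a variant converges to a single solution. If that constant is bounded, another variant has almost-sure gap $o(k^{-1/2})$ (Theorem 2).
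3. We prove that $o(k^{-1/2})$ is optimal, that convergence to a single point costs an iterated logarithm, and that such convergence cannot be guaranteed for $p=1$ (Theorem 3).

Section 2 treats general programs and Section 3 treats Lipschitz recourse. Section 4 gives the lower bounds, and Section 5 concludes.

## 2. Description and convergence analysis of IHLA for general two-stage stochastic programs

### *2.1. Description of IHLA*

We rescale $x$ by a known bound on the diameter of $X\subset\mathbb R^n$, so that the diameter is at most $1$. The *implicit hybrid learning algorithm* (IHLA) is built from passes with the following data:

| Symbol | Meaning |
|---|---|
| $N$ | number of iterations in the pass |
| $a\in(0,\infty]$ | stepsize; for $a=\infty$, $aF(\cdot,\omega)$ denotes the indicator function of $\arg\min F(\cdot,\omega)$ |
| $\delta$ | finest granularity, $1/(2N\sqrt n)$ |
| $\mathcal G$ | grid $\{0,\pm\delta,\pm2\delta,\pm4\delta,\dots,\pm2^I\delta\}$, with $I$ the least integer such that $2^I\delta\ge2$ |

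Define

$$
\phi(v)=\sum_{i=1}^n\max_{b\in\mathcal G}\,(bv_i-b^2/2).
$$

This function is separable and convex, with $O(\ln(2nN))$ linear pieces per coordinate.

---

**Pass$(a,N,y)$**, where $y\in X$

**Step 1.** Set $z^1=y$. Perform Steps 2 and 3 for $t=1,\dots,N$.

**Step 2.** Draw a fresh scenario $\omega^t$ and find

$$
u^t\in\arg\min_u\ \{aF(u,\omega^t)+\phi(z^t-u)\}. \tag{2}
$$

Put $v^t=z^t-u^t$, and take $s^t\in\partial(aF)(u^t,\omega^t)\cap\partial\phi(v^t)$.

**Step 3.** Set $z^{t+1}=z^t-s^t$.

**Step 4.** Return $\bar u=N^{-1}\sum_tu^t$ and the movement $V=\sum_t\|v^t\|^2$.

---

The vector $s^t$ exists because $\phi$ is finite. It is a multiplier of the constraint $u+v=z^t$. We assume that the solver selects $(u^t,s^t)$ by a measurable rule $(u(z^t,\omega^t),s(z^t,\omega^t))$.

For finite $a$, the function $\phi(z^t-x)/a$ is, up to a constant, a tangent approximation of

$$
\|x-y\|^2/(2a)+\sum_{i<t}(s^i/a)^Tx .
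$$

Thus an initial function receives linear corrections, as in ProSHLA. The differences are that the breakpoints follow $z^t$ and that the subgradient is taken at the new solution.

For linear two-stage programs, (2) is a linear program. If $x$ consists of arc flows and both stages form one network in each scenario, it is a minimum-cost flow problem. For $a=\infty$, its two objectives are minimized in succession.

---

**IHLA.** Fix $x^0\in X$. For rounds $j=1,2,\dots$:

**Step 1.** Set $N=2^j$, $\ell=\lceil2\ln(j+1)\rceil$ and $K=4j+2$. Let $a_i=2^{i-2j}$ for $0\le i\le4j$, and $a_{K-1}=a_K=\infty$. Set $w_1=\dots=w_K=1$.

**Step 2.** Perform $J=100\ell+1$ trials. In each, choose $i$ such that $\sum_{h\le i}w_h$ and $\sum_{h\ge i}w_h$ are both at least half the total weight. Run Pass$(a_i,N,x^0)$. If $V\le1100$, halve $w_h$ for all $h\le i$. Otherwise, halve $w_h$ for all $h\ge i$.

**Step 3.** Let $m$ be the median of the $J$ indices tried. The output $y^j$ is the point returned by Pass$(a_{m-1},120000\,\ell N,x^0)$.

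---

The counter $k$ counts all scenarios drawn, including those in trials. The decision $x^k$ is the output of the last completed round, or $x^0$ if there is none.

### *2.2. Convergence analysis of IHLA*

Scenarios are independent draws from a complete probability space. We assume the following.

(B.1) $X$ is nonempty, compact and convex, with diameter at most $1$.

(B.2) $F$ is jointly measurable. Each $F(\cdot,\omega)$ is proper, lower semicontinuous and convex, and equals $+\infty$ outside $X$.

(B.3) The wait-and-see cost $F_*(\omega)=\min_xF(x,\omega)$ is integrable, and $f^*<\infty$.

By Fatou's lemma, $f$ is lower semicontinuous, so we may fix $x^*\in X^*$. Let $B=f^*-EF_*<\infty$ be the expected value of perfect information.

Without relatively complete recourse, $f$ can be infinite arbitrarily close to $X^*$, so we need another measure of accuracy. Call a measurable map $\pi$ from scenarios to $X$ a *policy*, and define

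$$
\mathcal R(x)=\inf\left\{\big(E\|\pi(\omega)-x\|^2\big)^{1/2}:\ EF(\pi(\omega),\omega)\le f^*\right\}.
$$

This is the least adjustment, made after seeing the scenario, that brings the expected cost down to $f^*$. It controls infeasibility, because $E\,\mathrm{dist}(x,\mathrm{dom}\,F(\cdot,\omega))^2\le\mathcal R(x)^2$.

It also controls the usual gap. Suppose that $F(\cdot,\omega)$ is finite and $L(\omega)$-Lipschitz on $X$, with $L\in L^p$ and $1<p\le2$. Put $\kappa=1-1/p$. Hölder's inequality and $\|\pi-x\|\le1$ give

$$
f(x)\le EF(\pi(\omega),\omega)+\|L\|_p\big(E\|\pi-x\|^2\big)^{\kappa}\qquad(x\in X). \tag{3}
$$

Hence $f(x)-f^*\le\|L\|_p\mathcal R(x)^{2\kappa}$.

**Theorem 1.** *There is an absolute constant $C$ such that, under (B.1)–(B.3), IHLA satisfies almost surely*

$$
\mathrm{dist}(x^k,X^*)\to0,\qquad \limsup_{k\to\infty}\sqrt{\frac{k}{\ln\ln k}}\;\mathcal R(x^k)\le C .
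$$

#### *2.2.1. Properties of approximations*

Throughout, $\ell\ge1$, and $E_{t-1}$ denotes conditional expectation given the past. If $Y_t\le1$ are bounded adapted variables, then with probability at least $1-e^{-\ell}$,

$$
\sum_tY_t\le\sum_tE_{t-1}(Y_t+Y_t^2)+\ell. \tag{4}
$$

Indeed, $e^y\le1+y+y^2$ for $y\le1$. The exponential of the difference of the two sums therefore has mean at most $1$, and Markov's inequality applies.

**Lemma 1.** *In every pass, $\|z^t-x\|\le2$ for all $x\in X$, and $\|s^t\|\le2\|v^t\|$. Moreover, for all $x$,*

$$
(s^t)^T(u^t-x)\le\tfrac12\|z^t-x\|^2-\tfrac12\|z^{t+1}-x\|^2-\tfrac49\|v^t\|^2+\frac1{32N^2}. \tag{5}
$$

*In particular, $\sum_t(s^t)^T(u^t-x)\le1-\frac49V$ for $x\in X$.*

*Proof.* The maximizing $b$ in the definition of $\phi$ are the grid points nearest to $v_i$. If $\|v\|\le2$ and $s\in\partial\phi(v)$, then

$$
|s_i-v_i|\le\mathrm{dist}(v_i,\mathcal G)\le\min\{|v_i|,\ \max(\delta/2,|v_i|/3)\}.
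$$

Consequently $\|s\|\le2\|v\|$ and $\|s-v\|^2\le\|v\|^2/9+1/(16N^2)$.

If $z^t$ is within distance $2$ of all points of $X$, then $\|z^{t+1}-u^t\|=\|v^t-s^t\|<1$. Since $u^t\in X$, the same property holds for $z^{t+1}$, and the first claim follows by induction. Finally, use the identity

$$
(s^t)^T(u^t-x)=\tfrac12\|z^t-x\|^2-\tfrac12\|z^{t+1}-x\|^2+\tfrac12\|s^t-v^t\|^2-\tfrac12\|v^t\|^2
$$

and sum over $t$. □

The next lemma shows that enough movement certifies optimal cost.

**Lemma 2.** *With probability at least $1-2e^{-\ell}$, there is a policy $\pi$ with*

$$
E\|\pi-\bar u\|^2\le\frac{6V+32\ell}{N},\qquad EF(\pi(\omega),\omega)\le f^*+\frac{39\ell-2V/9}{aN}.
$$

*The last fraction is zero when $a=\infty$. The expectations are over a new scenario, with the pass held fixed.*

*Proof.* Let $\tilde V=\sum_tE_{t-1}\|v^t\|^2$ and $Z_t=(s^t)^T(u^t-x^*)$, so that $|Z_t|\le2\|v^t\|\le4$. Apply (4) to $-\|v^t\|^2/8$ and to $-Z_t/36$. Together with Lemma 1, this gives $\tilde V\le2V+16\ell$ and

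$$
\sum_tE_{t-1}Z_t\le\sum_tZ_t+\tilde V/9+36\ell\le39\ell-2V/9 .
$$

Define $\pi(\omega)=N^{-1}\sum_tu(z^t,\omega)$. For finite $a$, convexity and the subgradient inequality yield

$$
EF(\pi(\omega),\omega)-f^*\le(aN)^{-1}\sum_tE_{t-1}Z_t.
$$

For $a=\infty$, $\pi(\omega)$ minimizes $F(\cdot,\omega)$, so its expected cost is $EF_*\le f^*$.

With $\bar z=N^{-1}\sum_tz^t$, Jensen's inequality gives $E\|\pi-\bar z\|^2\le\tilde V/N$ and $\|\bar z-\bar u\|^2\le V/N$. These imply the distance bound. □

To relate movement to the stepsize, let

$$
P_a(z,\omega)=\arg\min_u\{aF(u,\omega)+\tfrac12\|u-z\|^2\}.
$$

The map $z\mapsto EP_a(z,\omega)$ is continuous from $X$ to $X$, so Brouwer's theorem gives a fixed point $z_a$. Put $e_a=z_a-P_a(z_a,\omega)$ and $\sigma(a)^2=E\|e_a\|^2$. Then

$$
Ee_a=0,\qquad\|e_a\|\le1,\qquad e_a\in\partial(aF)(z_a-e_a,\omega). \tag{6}
$$

**Lemma 3.** *For $0<a<b\le\infty$, we have $(a/b)\sigma(b)\le\sigma(a)\le\sigma(b)$ and $\sigma(a)^2\le aB$. If $B>0$, then $\sigma(1)>0$. If $B=0$, then $\sigma(\infty)=0$.*

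*Proof.* Let $\rho=a/b$. Then $\rho e_b\in\partial(aF)(z_b-e_b,\omega)$, including when $b=\infty$. Monotonicity of the subdifferential and (6) give $E(e_a-\rho e_b)^T(e_a-e_b)\le0$. By the Cauchy–Schwarz inequality,

$$
(\sigma(a)-\sigma(b))(\sigma(a)-\rho\sigma(b))\le0,
$$

which proves the first claim.

The subgradient inequality gives $a(F_*(\omega)-F(x^*,\omega))\le e_a^T(z_a-e_a-x^*)$. Taking expectations yields $\sigma(a)^2\le aB$.

If $\sigma(1)=0$, then $z_1$ minimizes almost every scenario cost, so $B=0$. If $B=0$, then $x^*$ does so. In that case $e_\infty^T(z_\infty-e_\infty-x^*)\ge0$ almost surely, and taking expectations gives $\sigma(\infty)=0$. □

**Lemma 4.** *Put $S=N\sigma(a)^2$. With probability at least $1-3e^{-\ell}$,*

$$
V\le100S+200\ell,\qquad S\le40V+300\ell .
$$

*Proof.* Write $e^t=e_a(\omega^t)$, $W=\sum_t\|e^t\|^2$ and $T=\sum_t(e^t)^T(z_a-z^t)$. Monotonicity gives $(s^t-e^t)^T(u^t-z_a+e^t)\ge0$. Sum this inequality, apply Lemma 1 with $x=z_a$, and use $\|s^t+v^t\|\le3\|v^t\|$. The result is

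$$
\tfrac49V+W\le1+T+3\sqrt{VW}. \tag{7}
$$

Apply (4) to $\|e^t\|^2$, to $-\|e^t\|^2/2$ and to $(e^t)^T(z_a-z^t)/32$. We obtain

$$
S/2-2\ell\le W\le2S+\ell,\qquad T\le S/8+32\ell .
$$

Inserting $3\sqrt{VW}\le\frac29V+\frac{81}8W$ in (7) gives $V\le83S+190\ell$. Inserting $3\sqrt{VW}\le\frac92V+\frac12W$ instead gives $S\le36V+272\ell$. □

#### *2.2.2. Proof of Theorem 1*

We first analyze one round. Put $\Gamma=45500$.

**Proposition 1.** *If $2^j\ge2B$, then with probability at least $1-6(j+1)^{-2}$ there is a policy $\pi$ with*

$$
E\|\pi-y^j\|^2\le3\cdot10^7\cdot2^{-j},\qquad EF(\pi(\omega),\omega)\le f^*+4^{-j}.
$$

*The term $4^{-j}$ can be omitted if $B=0$ or $2^j\sigma(1)^2>\Gamma$.*

*Proof.* Let $S_i=N\sigma(a_i)^2$. Call $i$ *small* if $S_i\le1$ and *large* if $S_i>\Gamma$. By Lemma 3, $S_i$ is nondecreasing and the indices $0$ and $1$ are small.

A trial *errs* if it returns $V>1100$ at a small index or $V\le1100$ at a large index. Lemma 4, with confidence parameter $5$, bounds the conditional probability of an error by $3e^{-5}$. By (4), with probability at least $1-e^{-\ell}$, the number $r$ of errors is at most $6e^{-5}J+\ell\le J/10$.

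Let $i_-$ be the last small index, and track

$$
\Lambda=\sum_{h<i_-}w_h/w_{i_-}.
$$

Initially $\Lambda\le K$. An error at most doubles $\Lambda$. A trial without error leaves $\Lambda$ unchanged if its index is at least $i_-$, and otherwise multiplies it by at most $3/4$. A trial below $i_-$ can occur only when $\Lambda\ge1$. Since $\ln K\le2\ell$, the number of trials below $i_-$ is at most

$$
r+1+\frac{\ln K+r\ln2}{\ln(4/3)}\le1+7\ell+3.5r<J/2 .
$$

Hence $m\ge i_-$. Symmetrically, $m$ does not exceed the first large index, if one exists. In particular, $S_{m-1}\le\Gamma$.

Apply Lemmas 2 and 4 to the final pass, conditionally on the trials. Its value of $S$ is $120000\,\ell S_{m-1}$. Therefore

$$
E\|\pi-y^j\|^2\le(600\Gamma+1)/N\le3\cdot10^7/N.
$$

For the cost, there are two cases.

*Case 1: $m\le4j-1$.* The index $m+1$ is not small and $a_{m+1}=4a_{m-1}$, so Lemma 3 gives $S_{m-1}>1/16$. Lemma 4 then gives $V\ge180\ell$, and Lemma 2 bounds the cost by $f^*$.

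*Case 2: $m\ge4j$.* Now $a_{m-1}\ge4^j/2$, and Lemma 2 bounds the cost by $f^*+4^{-j}$.

If $2^j\sigma(1)^2>\Gamma$, the index $2j$ is large and Case 1 applies. If $B=0$, every index is small, so $m=K$ and the final stepsize is infinite. The total failure probability is at most $6e^{-\ell}\le6(j+1)^{-2}$. □

By Lemma 3, the conditions for omitting $4^{-j}$ hold for all large $j$. The Borel–Cantelli lemma thus gives $\mathcal R(y^j)^2\le3\cdot10^7\cdot2^{-j}$ eventually, almost surely. While $x^k=y^j$, we have $2^j\le k\le C_12^j\ln(j+2)$ for an absolute constant $C_1$. Hence, for large $k$ and an absolute constant $C_2$,

$$
2^{-j}\le C_2\,\frac{\ln\ln k}{k}. \tag{8}
$$

This proves the rate.

Let $x$ be a cluster point of $(x^k)$. There are policies of expected cost at most $f^*$ that converge to $x$ in $L^2$, and hence almost everywhere along a subsequence. Lower semicontinuity and Fatou's lemma, with minorant $F_*$, give $f(x)\le f^*$. Since $X$ is compact, $\mathrm{dist}(x^k,X^*)\to0$. ■

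## 3. IHLA for two-stage stochastic programs with Lipschitz recourse

We add one assumption.

(B.4) $F(\cdot,\omega)$ is finite and $L(\omega)$-Lipschitz on $X$.

The bounded-subgradient setting of Zhou et al. (2020) corresponds to bounded $L$. Two variants of IHLA use the same passes and the same convention for $x^k$.

---

**Tilted IHLA.** Fix $p\in(1,2]$ and a positive sequence $M_k\to\infty$, and put $\kappa=1-1/p$. Draw $\zeta$ once, uniformly from the unit sphere. Run IHLA with cost $F(x,\omega)+\mu_j\zeta^Tx$ in round $j$, where

$$
\mu_j=2^{-\kappa j}\min\{j,\ \inf_{k\ge2^j}M_k\}.
$$

**Phased IHLA.** In round $j$, set $N=32^j$ and $y_0=x^0$. For $i=1,\dots,j$, let $y_i$ be the point returned by Pass$(4^{-i}N^{-1/2},2^{-i}N,y_{i-1})$. Output $y_j$.

---

**Theorem 2.** *Assume (B.1)–(B.4).*

*(a) If $L\in L^p$, then almost surely the iterates of tilted IHLA converge to a single point of $X^*$, and*

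$$
f(x^k)-f^*=O\!\left(M_k(\ln\ln k/k)^{1-1/p}\right).
$$

*(b) If $L$ is bounded, then phased IHLA satisfies*

$$
\sqrt k\,\big(f(x^k)-f^*\big)\to0\quad\text{almost surely.}
$$

*The algorithm does not use the bound on $L$.*

Part (b) needs two lemmas. Let $G>0$ bound $L$, and write $X_c=\{x\in X:f(x)\le c\}$.

**Lemma 5.** *Fix $c\ge f^*$ and a finite $a$. With probability at least $1-e^{-\ell}$, Pass$(a,N,y)$ satisfies*

$$
f(\bar u)\le c+\frac{\mathrm{dist}(y,X_c)^2}{aN}+7aG^2\ell+\frac1{aN^2}.
$$

*Proof.* Let $p^t$ and $q^t$ be the points of $X$ and $X_c$ nearest to $z^t$, and put $d_t=\|z^t-q^t\|$. Nonexpansiveness of the projection onto $X$ gives $\|p^t-u^t\|\le\|v^t\|$ and $\|p^t-q^t\|\le d_t$.

If $p^t\in X_c$, then $q^t=p^t$. Otherwise $f(q^t)=c$, since a point with smaller value could be moved toward $p^t$ within $X_c$. In both cases,

$$
f(p^t)-f(q^t)=(f(p^t)-c)^+.
$$

Define $\gamma_t=(f(u^t)-c)^+$ and

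$$
\nu_t=f(p^t)-f(q^t)-F(p^t,\omega^t)+F(q^t,\omega^t).
$$

Use the Lipschitz bound twice, and then the subgradient inequality and (5) with $x=q^t$. Since $2aG\|v^t\|-\frac49\|v^t\|^2\le\frac94a^2G^2$, we get

$$
a\gamma_t+\tfrac12d_{t+1}^2\le\tfrac12d_t^2+a\nu_t+\beta,\qquad\beta=\tfrac94a^2G^2+\frac1{32N^2}.
$$

Conditionally on the past, $\nu_t$ has mean zero and lies in an interval of length $2Gd_t$. Set $\lambda_t=1/(a^2G^2(N+t))$, so that $\lambda_t+a^2G^2\lambda_t^2\le\lambda_{t-1}$. Hoeffding's lemma gives

$$
E_{t-1}\exp\!\big(\lambda_ta\gamma_t+\tfrac12\lambda_td_{t+1}^2\big)\le\exp\!\big(\tfrac12\lambda_{t-1}d_t^2+\lambda_t\beta\big).
$$

Iterate this bound and apply Markov's inequality. With probability at least $1-e^{-\ell}$,

$$
\lambda_Na\sum_t\gamma_t\le\lambda_0(d_1^2/2+N\beta)+\ell .
$$

The claim follows from $\lambda_0=2\lambda_N$ and $f(\bar u)-c\le N^{-1}\sum_t\gamma_t$. □

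The next lemma is what removes the iterated logarithm. It shows that level sets at successive scales can rarely be far apart.

**Lemma 6.** *Let $0<2\varepsilon_{j+1}\le\varepsilon_j$, and define*

$$
D_j=\max\{\mathrm{dist}(x,X_{f^*+\varepsilon_j}):x\in X_{f^*+2\varepsilon_j}\}.
$$

*Then $\sum_jD_j^n<\infty$, and for all $x\in X$,*

$$
\mathrm{dist}(x,X_{f^*+\varepsilon_j})\le D_j\,\frac{f(x)-f^*}{\varepsilon_j}. \tag{9}
$$

*Proof.* Let $\mathbb B$ be the closed unit ball. Suppose $D_j>0$. Let $x$ attain the maximum, let $q$ be its nearest point in $X_{f^*+\varepsilon_j}$, and put $e=(x-q)/D_j$.

The open ball of radius $D_j/2$ centered at $x+(1-D_j/2)e$ lies in $x+\mathbb B$. Its points $y$ satisfy $e^T(y-q)>1$. It therefore lies in

$$
(X_{f^*+2\varepsilon_j}+\mathbb B)\setminus(X_{f^*+\varepsilon_j}+\mathbb B).
$$

These sets are disjoint subsets of $X+\mathbb B$, so comparing volumes proves summability.

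For (9), take any $x\in X$ with $g=f(x)-f^*>\varepsilon_j$, and let $q$ be its nearest point in $X_{f^*+\varepsilon_j}$. The point $q+(\varepsilon_j/g)(x-q)$ has the same nearest point and, by convexity, lies in $X_{f^*+2\varepsilon_j}$. Hence $(\varepsilon_j/g)\|x-q\|\le D_j$. □

*Proof of Theorem 2.* (a) The support function of $X^*$ is differentiable almost everywhere. Thus $\zeta^Tx$ almost surely has a unique minimizer $x^\zeta$ on $X^*$. Condition on such a $\zeta$.

Since $\mu_j\to0$, the tilted problems have uniformly bounded values of $B$ and of $\|L\|_p$. Apply Proposition 1 to each, and use (3) and the Borel–Cantelli lemma. For some constant $C'$, almost surely and for all large $j$,

$$
f(y^j)-f^*+\mu_j\zeta^T(y^j-x^\zeta)\le C'2^{-\kappa j}.
$$

It follows that $f(y^j)-f^*=O(\mu_j)$, which gives the rate by (8). It also follows that $\limsup_j\zeta^T(y^j-x^\zeta)\le0$, because $2^{-\kappa j}/\mu_j\to0$. Every cluster point is thus an optimal solution that minimizes $\zeta^Tx$ on $X^*$, and so equals $x^\zeta$.

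(b) Fix $\varepsilon>0$ and apply Lemma 6 with $\varepsilon_j=\varepsilon\,32^{-j/2}$. Put $\Delta_j=\max(D_j,1/j)$, so that $\sum_j\Delta_j^{n+1}<\infty$. In round $j$, set $\ell=\Delta_j^{-1/8}$, and let $m$ be the least integer with $2^m\ge\Delta_j^{-1/4}$. For large $j$ we have $2\le m\le j$. These quantities are used only in the analysis.

Let $A=7G^2+1$. Apply Lemma 5 to phase $i$ with confidence parameter $2^i\ell$ and a level $c_i$ determined before that phase. Since $16^i/N\le2^{-i}$, it gives

$$
\sqrt N\,(f(y_i)-c_i)\le8^i\,\mathrm{dist}(y_{i-1},X_{c_i})^2+A2^{-i}\ell . \tag{10}
$$

All these inequalities hold except with probability $\sum_{i\ge1}e^{-2^i\ell}\le e^{-\ell}$. Choose

$$
c_1=f^*,\qquad c_m=f^*+\varepsilon_j,\qquad c_i=f(y_{i-1})\ \text{ for all other } i.
$$

Write $g_i=\sqrt N(f(y_i)-f^*)$. The first phase gives $g_1\le8+A\ell/2$. Each phase other than $1$ and $m$ gives $g_i\le g_{i-1}+A2^{-i}\ell$. Hence $g_{m-1}\le(8+A)\ell$.

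By (9), the distance in (10) for phase $m$ is at most $\Delta_j(8+A)\ell/\varepsilon$. Adding the remaining phases yields

$$
g_j\le\varepsilon+\frac{8^m\Delta_j^2(8+A)^2\ell^2}{\varepsilon^2}+2A2^{-m}\ell
\le\varepsilon+\frac{8(8+A)^2}{\varepsilon^2}\Delta_j+2A\Delta_j^{1/8}.
$$

The failure probabilities are summable, because $\exp(-\Delta_j^{-1/8})=O(\Delta_j^{n+1})$. Almost surely, therefore, the output gap of round $j$ is eventually at most $2\varepsilon\,32^{-j/2}$. That output is used only while $k\le32^{j+2}$. Letting $\varepsilon$ tend to zero along a sequence completes the proof. ■

## 4. Limits of performance

In this section, an *algorithm* is any measurable rule that computes $x^k\in X$ from the first $k$ scenarios and independent randomization. It may inspect each scenario completely.

Let $X=[0,1]$, and consider the newsvendor costs

$$
F(x,\omega)=(x-\chi)^+-\xi x. \tag{11}
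$$

Here $\chi$ has the Cantor distribution, and $\xi$ is an independent Bernoulli variable with mean $\theta\in(1/4,3/4)$. These are linear two-stage programs satisfying (B.1)–(B.4) with $L=1$.

**Theorem 3.** *Fix any algorithm.*

*(a) For every positive sequence $\epsilon_k=o(k^{-1/2})$, there is a $\theta$ such that, with probability at least $1/10$,*

$$
\limsup_{k\to\infty}\frac{f(x^k)-f^*}{\epsilon_k}=\infty .
$$

*(b) If $(x^k)$ converges almost surely for every $\theta$, the same conclusion holds for every positive sequence $\epsilon_k=o(\sqrt{\ln\ln k/k})$.*

*(c) Suppose that $\mathrm{dist}(x^k,X^*)\to0$ in probability whenever $F(x,\omega)=\xi x$ on $[0,1]$ and $\xi$ has finite support. Then, for some integrable $\xi$, the sequence $(x^k)$ almost surely fails to converge.*

*Proof.* For (a) and (b), define

$$
U_m=\left\{\theta:\ P_\theta\big(f_\theta(x^k)-f_\theta^*>m\epsilon_k\text{ for some }k\ge m\big)>1/10\right\}.
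$$

The gap and the finite-sample likelihood are continuous in $\theta$. By Fatou's lemma, the probability restricted to any finite horizon is lower semicontinuous in $\theta$, so $U_m$ is open.

We show that $U_m$ is dense. Baire's theorem then gives a $\theta$ in every $U_m$. The events decrease with $m$, so this $\theta$ has the required property.

Fix a dyadic rational $\theta_0\in(1/4,3/4)$. We have $f_\theta'=H-\theta$, where $H$ is the Cantor function, and $H=\theta_0$ on some interval $[\alpha,\alpha+3\Delta]$ with $\Delta>0$. For $\mu>0$, the gap at $x$ is therefore at least $\mu\Delta$ in either of two situations:

$$
\theta=\theta_0+\mu,\ \ x\le\alpha+2\Delta;\qquad\text{or}\qquad\theta=\theta_0-\mu,\ \ x\ge\alpha+\Delta. \tag{12}
$$

For $|\theta-\theta_0|=\mu$, the likelihood ratio of $k$ scenarios has second moment

$$
\left(1+\frac{\mu^2}{\theta_0(1-\theta_0)}\right)^k\le e^{6k\mu^2}
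$$

under $P_{\theta_0}$. For any event $\mathcal A$ determined by time $k$, the Cauchy–Schwarz inequality gives

$$
|P_\theta(\mathcal A)-P_{\theta_0}(\mathcal A)|\le\sqrt{e^{6k\mu^2}-1},\qquad P_\theta(\mathcal A)^2\le e^{6k\mu^2}P_{\theta_0}(\mathcal A). \tag{13}
$$

(a) Take $\mu=1/(10\sqrt k)$. One of the two conditions on $x^k$ in (12) has $P_{\theta_0}$-probability at least $1/2$. By (13), it has probability at least $1/4$ under the corresponding $P_{\theta_0\pm\mu}$. For large $k$ we have $\mu\Delta>m\epsilon_k$, so $\theta_0$ is in the closure of $U_m$.

(b) Assume that $P_{\theta_0}(\lim x^k\le\alpha+3\Delta/2)\ge1/2$; the opposite case is symmetric. For a sufficiently large $k_0$, the stopping time

$$
\tau=\inf\{k\ge k_0:x^k>\alpha+2\Delta\}
$$

satisfies $P_{\theta_0}(\tau=\infty)\ge0.4$. For large $i$, put

$$
\mu_i=1/i!,\qquad k_i=\lfloor(\ln i)/(6\mu_i^2)\rfloor,\qquad P_i=P_{\theta_0+\mu_i}.
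$$

Since $k_{i-1}\mu_i^2\to0$, (13) gives $P_i(\tau\le k_{i-1})\le0.6+o(1)$.

Suppose that $P_i(\tau>k_i)\le0.2$ for all large $i$. The disjoint events $\mathcal A_i=\{k_{i-1}<\tau\le k_i\}$ then satisfy $P_i(\mathcal A_i)\ge0.1$ for large $i$. By (13), $P_{\theta_0}(\mathcal A_i)\ge0.01/i$. This is impossible, because the harmonic series diverges.

Thus $P_i(\tau>k_i)>0.2$ for infinitely many $i$. On this event, (12) bounds the gap at time $k_i$ from below by $\mu_i\Delta$. Since $\mu_i^2\sim\ln\ln k_i/(6k_i)$, this bound eventually exceeds $m\epsilon_{k_i}$. Again $\theta_0$ is in the closure of $U_m$.

(c) Choose $b_i$ with $\sum_{i\le j}b_i=(-1/2)^j$ for every $j\ge1$. Let $P_j$ give $\xi$ the value $b_i/p_i$ with probability $p_i$ for $i\le j$, and the value $0$ otherwise. Its unique optimal solution is $0$ for even $j$ and $1$ for odd $j$.

Start with $p_1=1/4$. Given $P_j$, choose $k_j$, increasing in $j$, such that $x^{k_j}$ is within $1/4$ of that solution with probability at least $1-2^{-j}$. Then set $p_{j+1}=2^{-j-2}/k_j$.

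The law with all the atoms is integrable, since $\sum_i|b_i|<\infty$. Its first $k_j$ draws can be coupled with those of $P_j$ except with probability $k_j\sum_{i>j}p_i\le2^{-j}$. By the Borel–Cantelli lemma, $x^{k_j}$ eventually alternates between $[0,1/4]$ and $[3/4,1]$, almost surely. ■

Part (a) matches Theorem 2(b). By (3), it also shows that the exponent $1/2$ in Theorem 1 is optimal. Part (b) matches Theorem 2(a) for $p=2$, up to an arbitrarily slowly growing factor. In particular, no algorithm guarantees both convergent iterates and an almost-sure gap $O(k^{-1/2})$. Part (c) shows that convergence to the set $X^*$ in Theorem 1 cannot be strengthened to convergence to a point.

## 5. Conclusion

For convex two-stage programs on a compact set with independent, identically distributed scenarios, piecewise linear hybrid learning can converge without projections, relatively complete recourse or bounded subgradients. Finite optimal and wait-and-see values suffice. With bounded subgradients, the best almost-sure rate is $o(k^{-1/2})$, and requiring convergence to a single solution moves the threshold to $\sqrt{\ln\ln k/k}$.

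The guarantees are asymptotic, the constants in IHLA are large, and no computational experiments are reported. We have not determined whether the iterated logarithm is necessary in Theorem 1, or whether $M_k$ can be constant in Theorem 2(a). Integer decisions are not covered.
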